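\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Data Assimilation with Surrogates Retrained on Their Own Analyses:\\ A Sharp Threshold for 3DVar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning weather surrogates are trained on analyses, and they can now produce analyses cheaply. This paper asks whether 3DVar stays accurate when its surrogate is repeatedly retrained on the filter's own output. With a fixed surrogate, any contraction constant $\lambda<1$ gives long-time accuracy. With retraining, the threshold is exactly $1/2$ in the norm of the analysis covariance. For $\lambda\le 1/2$, small errors stay small over all generations, for nonlinear dynamics and state-dependent learned corrections. For each $\lambda>1/2$, they can grow without bound. For a given chaotic system, we bound the growth rate from both sides using the stability of 3DVar under \emph{complex} covariance inflation. Finally, we show that forecast smoothing, which stabilizes a single run with FourCastNet, can drive the loop to a memoryless interpolation of the observations, however weak the smoothing is.
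\end{abstract}

\section{Introduction}

Adrian, Sanz-Alonso, and Willett \cite{ASW} paired the weather surrogate FourCastNet with a 3DVar filter and obtained a year of accurate analyses from sparse observations on one GPU. They also proved a theorem that explains this. If the filter with the true dynamics contracts with constant $\lambda<1$, the surrogate has one-step error $\varepsilon$, and the noise has size $\gamma$, then the long-time analysis error is of order $(\gamma+\varepsilon)/(1-\lambda)$. In their experiments, each forecast was smoothed to prevent filter divergence.

FourCastNet was itself trained on analyses, namely the ERA5 dataset. The output of this filter is therefore the same kind of data as the training set of its forecast model. It is natural to retrain the surrogate on the new analyses, assimilate again, and repeat. This would let a data-driven system keep learning from observations without a physics-based model. We ask:
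\begin{quote}
\emph{Does the accuracy of surrogate 3DVar survive retraining on its own analyses?}
\end{quote}
Applying the theorem of \cite{ASW} once per generation does not answer this. The analysis error of one generation becomes the model error of the next, so the bound is multiplied by a constant each time.

We find that a filter needs more stability to learn from itself than to track the truth. Roughly, it must remain stable when its background covariance is halved. We also find that the position of the smoothing step relative to the learned part of the model is decisive.

\section{Contributions}

Our results are theoretical. They allow nonlinear dynamics and partial observations.
\begin{enumerate}
\item We prove that if 3DVar contracts with half its background covariance, and $\gamma+\varepsilon$ is small, then every generation has error $O(\gamma+\varepsilon)$. If the surrogate satisfies the same condition and the features are fixed, the loop converges geometrically (Theorem \ref{thm:accuracy}).
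\item We identify the sharp threshold $\lambda=1/2$ for the constant of \cite{ASW}, measured in the analysis norm. Learning only a fraction $\alpha$ of each analysis increment moves the threshold to exactly $1-\alpha/2$ (Corollary \ref{cor:threshold}).
\item For any invertible, aperiodic ergodic system on a compact set and any dense family of features, we bound the error growth per generation from both sides by Lyapunov exponents of 3DVar with complex inflation factors (Theorem \ref{thm:rate}). This gives an entropy obstruction to stable retraining (Corollary \ref{cor:entropy}).
\item We show that smoothing the output of each retrained network makes the system collapse onto the resolution of the observations (Theorem \ref{thm:collapse}).
\end{enumerate}

\section{Related work}

\paragraph{Accuracy theory with a fixed surrogate.}
The theorem in \cite{ASW} builds on the analysis of cycled assimilation with model error in \cite{Moodey}. Surrogate accuracy results have since been proved for ensemble Kalman filters \cite{SW} and for nudging \cite{LS}. In all of these, the surrogate is fixed before the filter runs.

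\paragraph{Learning from analyses.}
Alternating between assimilation and training is an established method, studied numerically in \cite{Brajard,Wikner,Farchi}. When both steps minimize one cost function over the whole record, it can be viewed as coordinate descent \cite{Bocquet}. A sequential filter does not perform that minimization.

The closest theory is due to Bach \cite{Bach}. For linear dynamics, a constant model bias, and the steady-state Kalman gain, Bach proves that repeatedly adding the mean increment to the model converges geometrically, and identifies the bias that remains. Bach also notes that this iteration can diverge when the bias depends on the state, and remarks that convergence for learned, state-dependent corrections appears not to have been studied \cite[Sections 3.2.3 and 3.5.3]{Bach}. Theorem \ref{thm:accuracy} gives convergence for such corrections, with nonlinear dynamics and a class of gains that includes the Kalman gain. To our knowledge, the threshold, the growth rate, and the effect of smoothing have not been obtained before.

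\paragraph{Ideas from other fields.}
The loop resembles iterative learning control \cite{Bristow}, where for linear time-invariant systems convergence is read from a frequency response and is limited by Bode's sensitivity integral. Theorem \ref{thm:rate} and Corollary \ref{cor:entropy} play these roles for chaotic dynamics, and the latter uses Herman's subharmonicity argument \cite{Herman}. A factor of two like ours occurs in the classical gain margin of linear-quadratic control and in proximal methods for cohypomonotone operators \cite{CP}. Lemma \ref{lem:energy} is an energy estimate of that type. Degradation under self-training is known for generative models \cite{Shumailov}. In our loop it occurs even though every generation sees all the real observations, and even if they are noiseless.

\section{Methodology}

\subsection{Setting}

The true states $u_t\in\R^{d_x}$ and observations $y_t\in\R^{d_y}$ satisfy
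\[
u_t=\F(u_{t-1}),\qquad y_t=Hu_t+\xi_t,\qquad 1\le t\le T,
\]
where $\F$ is $C^1$ and $H$ has full row rank. The noise $\xi_t$ is an arbitrary sequence. The background covariance $C$ and observation covariance $R$ are positive definite, and $|\cdot|$ is the Euclidean norm.

\subsection{3DVar}

Given a forecast model $G$ and an initialization $x_0$, the analyses are
\begin{equation}\label{eq:3dvar}
x_t=(I-KH)G(x_{t-1})+Ky_t,\qquad K=CH\T(HCH\T+R)^{-1}.
\end{equation}
Equivalently, the analysis increment is
\begin{equation}\label{eq:increment}
x_t-G(x_{t-1})=CH\T R^{-1}(y_t-Hx_t).
\end{equation}

\paragraph{Inflated covariances.}
Replacing $C$ by $sC$ replaces $I-KH$ by
\[
M_s=(I+sCH\T R^{-1}H)^{-1}.
\]
This matrix is defined for all complex $s$ with $\operatorname{Re}s\ge0$. For real $s\ge 0$, let
\[
\|v\|_s^2=v\T(C^{-1}+sH\T R^{-1}H)v,
\]
and use the same symbol for the induced matrix norm. We call $\|\cdot\|_1$ the \emph{analysis norm}, since $\|v\|_1^2=v\T P^{-1}v$ for the analysis covariance $P=(I-KH)C$. The argument of \cite{ASW} works in any norm. In this one, its hypotheses on $\F$ and on the surrogate $\F_{\rm sur}$ are
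\begin{align}
\|(I-KH)D\F(x)\|_1&\le\lambda\quad\text{for all }x,\label{eq:lambda}\\
\|(I-KH)(\F_{\rm sur}(x)-\F(x))\|_1&\le\varepsilon\quad\text{for all }x.\label{eq:eps}
\end{align}

\subsection{The retraining loop}

Fix a damping factor $\alpha\in(0,1]$. Generation $n$ uses the model $G_n=\F_{\rm sur}+g_n$, with $g_0=0$. It runs \eqref{eq:3dvar} from $x_0$ on $y_1,\dots,y_T$ and obtains analyses $x_t^n$. It then chooses a finite-dimensional space $V_n$ of scalar functions on $\R^{d_x}$, the \emph{features}, and sets
\begin{equation}\label{eq:loop}
g_{n+1}=\operatorname*{argmin}_{g\in V_n^{d_x}}\sum_{t=1}^T
\bigl|(\F_{\rm sur}+g)(x^n_{t-1})-\alpha x_t^n-(1-\alpha)G_n(x^n_{t-1})\bigr|^2 .
\end{equation}
For $\alpha=1$ this is ordinary training on pairs of consecutive analyses. The space $V_n$ may depend on $n$ and on the data. For instance, it can be spanned by the last hidden layer of a trained network. The error of generation $n$ is
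\[
E_n=\Bigl(\frac1T\sum_{t=0}^T\|x_t^n-u_t\|_1^2\Bigr)^{1/2}.
\]

\paragraph{Regular features.}
We call a space $V$ \emph{$\ell$-regular} if, for all $\varphi\in V$ and all $x,x'$,
\begin{equation}\label{eq:regular}
|\varphi(x)-\varphi(x')|\le \ell\,N(\varphi)\,\|x-x'\|_1,\qquad
N(\varphi)^2=\frac1T\sum_{t=1}^T|\varphi(u_{t-1})|^2 .
\end{equation}
Then $N$ is a norm on $V$, and \eqref{eq:regular} also holds for vector functions with components in $V$. The constants are $0$-regular. Any finite family of Lipschitz functions with a nonsingular Gram matrix along the truth spans an $\ell$-regular space for some $\ell$. This $\ell$ stays bounded as $T\to\infty$ if the Gram matrix has a nonsingular limit.

\section{Results}

\subsection{Accuracy across all generations}

Put $s_*=1-\alpha/2$, so that $s_*=1/2$ for ordinary training.

\begin{assumption}\label{ass:half}
For some $\lambda_*\in(0,1)$, one of the following holds:
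\begin{enumerate}
\item[(i)] $\|M_{s_*}D\F(x)\|_{s_*}\le\lambda_*$ for all $x$;
\item[(ii)] $D\F(x)\,P\,D\F(x)\T\preceq\lambda_*^2C$ for all $x$.
\end{enumerate}
\end{assumption}

Condition (i) is \eqref{eq:lambda} for the filter with covariance $s_*C$. Condition (ii) covers the steady-state Kalman filter for linear dynamics, where $C=D\F\,P\,D\F\T+Q$ with $Q\succ0$.

\begin{theorem}\label{thm:accuracy}
Suppose Assumption \ref{ass:half} and \eqref{eq:eps} hold and every $V_n$ is $\ell$-regular. Let
\[
\Delta=\gamma+\varepsilon+T^{-1/2}\|x_0-u_0\|_1,\qquad \gamma^2=\frac1T\sum_{t=1}^T\xi_t\T R^{-1}\xi_t .
\]
There are $c,c_0>0$ and $q\in(0,1)$, depending only on $\lambda_*$, $\alpha$, and the smallest eigenvalue of $HK$, such that the following hold whenever $\ell\Delta\le c_0$.
\begin{enumerate}
\item[(a)] Each problem \eqref{eq:loop} has a unique solution, and
\[
\sup_{n\ge0}E_n\le c\,\Delta .
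\]
\item[(b)] Suppose also that $V_n=V$ for all $n$, and that $\F_{\rm sur}$ is $C^1$ and satisfies Assumption \ref{ass:half}. Then $g_n$ and $x^n$ converge at rate $O(q^n)$. The limit satisfies
\[
\sum_{t=1}^T\varphi(x^\infty_{t-1})(y_t-Hx^\infty_t)=0\quad\text{for all }\varphi\in V.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:accuracy}. The condition $\ell\Delta\le c_0$ says that the features do not resolve scales in state space below the analysis error.

The proof also shows that every $g_n$ takes values in $\range K$, so retraining never alters the surrogate modulo this $d_y$-dimensional space. If $\dim V=T$, part (b) forces $Hx_t^\infty=y_t$. The limit is then exactly the 3DVar analysis with the \emph{original} surrogate and $R=0$.

\begin{corollary}\label{cor:threshold}
Let $\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\lambda\le1-\alpha/2$, then \eqref{eq:lambda} implies Assumption \ref{ass:half}.
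\item[(b)] If $\lambda>1-\alpha/2$, there is a system satisfying \eqref{eq:lambda}, with $\gamma=\ell=0$ and $x_0=u_0$, for which surrogates with arbitrarily small $\varepsilon$ give $E_n\to\infty$ geometrically.
\end{enumerate}
\end{corollary}

Appendix \ref{app:threshold} contains the proof. Thus \eqref{eq:lambda} guarantees stable ordinary retraining exactly when $\lambda\le1/2$. For larger $\lambda$, the largest damping factor that always works is $2(1-\lambda)$. The choice of norm matters: the same appendix shows that no positive threshold exists if the norm is arbitrary.

\subsection{Error growth for chaotic dynamics}

Corollary \ref{cor:threshold} concerns the worst system. We next study a given system, and require contraction only in some norm.

\begin{assumption}\label{ass:ergodic}
The map $\F$ restricts to a homeomorphism of a compact set $X$, with a non-atomic ergodic invariant probability measure $\mu$. In some induced norm, $\sup_X\|(I-KH)D\F\|<1$. The functions $\varphi_1,\varphi_2,\dots$ are Lipschitz and $C^1$, are linearly independent in $L^2(\mu)$, and span a dense subspace of it.
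\end{assumption}

Take noiseless observations and a $\mu$-generic point $x_0=u_0\in X$. Use $V_n=\operatorname{span}(\varphi_1,\dots,\varphi_p)$ and $\F_{\rm sur}=\F+\epsilon\delta$. Define the amplification of model error at generation $n$, and its growth rate, by
\begin{equation}\label{eq:amp}
\mathcal A_n=\sup_{\delta\in C^1,\ \sup|\delta|\le1}\ \lim_{p\to\infty}\lim_{T\to\infty}\lim_{\epsilon\downarrow0}\frac{E_n}{\epsilon},
\qquad
\varrho=\max\Bigl\{1,\limsup_{n\to\infty}\mathcal A_n^{1/n}\Bigr\}.
\end{equation}
The record length tends to infinity before the number of features does, so overfitting plays no part. If $\varrho>1$, the conclusion of Theorem \ref{thm:accuracy}(a) fails for every choice of $c$ and $c_0$.

For $u\in X$, the error propagator of 3DVar with covariance $sC$ over $k$ cycles is
\[
\Phi_k^s(u)=M_sD\F(u)\,M_sD\F(\F^{-1}u)\cdots M_sD\F(\F^{-k+1}u),\qquad \Phi_0^s=I.
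\]
Its top Lyapunov exponent and its uniform exponent, which exist by subadditivity, are
\[
\chi(s)=\lim_{k\to\infty}\frac1k\int\log\|\Phi_k^s\|\,d\mu,\qquad
\bar\chi(s)=\lim_{k\to\infty}\frac1k\log\sup_X\|\Phi_k^s\|.
\]

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass:ergodic}, the limits defining $\mathcal A_n$ exist, and
\[
\sup_{\operatorname{Re}s>s_*,\ \chi(s)\ge0}\Bigl|1+\frac{\alpha}{s-1}\Bigr|
\ \le\ \varrho\ \le
\sup_{\operatorname{Re}s>s_*,\ \bar\chi(s)\ge0}\Bigl|1+\frac{\alpha}{s-1}\Bigr| ,
\]
where an empty supremum equals $1$.
\end{theorem}

We prove this in Appendix \ref{app:rate}. Every term in these suprema exceeds $1$. Ordinary retraining therefore amplifies error exponentially if the linearized filter is unstable for even one complex $s$ with $\operatorname{Re}s>1/2$. It does not if all these filters are uniformly stable.

The reason is an identity. If $e^n$ is the first-order error of generation $n$, then $(1-z)\sum_nz^ne^n$ is the error of a \emph{single} run with covariance $s(z)C$, where
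\begin{equation}\label{eq:sz}
s(z)=1+\frac{\alpha z}{1-z}.
\end{equation}
This map sends the unit disk onto the half-plane $\operatorname{Re}s>s_*$.

\paragraph{Example.}
Take an affine horseshoe with $D\F=\operatorname{diag}(3,1/3)$ on $X$ and a Bernoulli measure. Let $H=(1,0)$, $C=I$, $R=1/3$, and $\alpha=1$. The filter contracts on $X$ with $\lambda=3/4$. Here $\chi=\bar\chi$, and $\chi(s)\ge0$ exactly when $|1+3s|\le3$. Both suprema are attained at $s=2/3$, so $\varrho=2$.

\begin{corollary}\label{cor:entropy}
Under Assumption \ref{ass:ergodic} with $\alpha=1$, let $\Lambda$ be the sum of the positive Lyapunov exponents of $(\F,\mu)$. Then
\[
\varrho^{\,d_y}\ge e^{\Lambda}\det(I-HK).
\]
\end{corollary}

The proof is in Appendix \ref{app:entropy}. The entropy of $\mu$ is at most $\Lambda$ by Ruelle's inequality \cite{Ruelle}. Hence retraining is unstable whenever the entropy per cycle exceeds $\log\det(I+R^{-1}HCH\T)$, however $C$ spreads the increments to unobserved variables.

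\subsection{Forecast smoothing: the FourCastNet pipeline}

The surrogate in \cite{ASW} is a network followed by a smoothing convolution $S$. In the loop \eqref{eq:loop}, $S$ is part of $\F_{\rm sur}$ and the learned correction is added after it. The more obvious procedure is to retrain the network and leave the rest of the pipeline unchanged. In this subsection, $G_n$ denotes that network, and $x^n$ is produced by \eqref{eq:3dvar} with $G=S\circ G_n$.

\begin{theorem}\label{thm:collapse}
Suppose $M_1S$ has spectral radius less than $1$, and let $\mathcal I=(I-M_1S)^{-1}K$.
\begin{enumerate}
\item[(a)] Suppose the $G_n$ are uniformly Lipschitz and their training errors $G_{n+1}(x^n_{t-1})-x^n_t$ tend to zero as $n\to\infty$. Then, whatever the architecture,
\[
\lim_{n\to\infty}x_t^n=\mathcal Iy_t,\qquad 1\le t\le T.
\]
\item[(b)] Suppose instead that $G_0\in V^{d_x}$ for a finite-dimensional space $V$, and that $G_{n+1}$ is the unique least squares fit in $V^{d_x}$ to the pairs $(x^n_{t-1},x^n_t)$. Then, whatever the training error,
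\[
\limsup_{n\to\infty}\sum_{t=1}^T|G_n(u_{t-1})-u_t|^2\ge\sum_{t=1}^T\dist(u_t,\range\mathcal I)^2 .
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:collapse} proves this. It also checks the spectral radius condition for the convolutional $S$ and $C$ of \cite{ASW}, with periodic boundaries in place of padding.

In (a), the limit is a fixed linear function of the current observation. It depends on neither the initial network nor past data, so it is an interpolation scheme of the kind that \cite{ASW} use as a baseline. In (b), forecasts started from the exact state become no better than the best field in a fixed space of dimension $d_y$. For the $4.5^\circ$ observations of \cite{ASW}, this is $64{,}000$ dimensions out of $20{,}736{,}000$. Both statements apply even if $G_0=\F$. Moreover,
\[
\range\mathcal I=\{v:(I-S)v\in\range K\}
\]
does not change when $S$ is replaced by $(1-\tau)I+\tau S$ with $0<\tau\le1$. Weakening the smoother in this way does not lower the error floor.

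\section{Conclusions}

An accurate surrogate filter need not be a safe source of training data for its own surrogate. Our results suggest three precautions: check the filter at half its background covariance, damp the learned correction if the margin is small, and add that correction after any smoothing.

Theorem \ref{thm:accuracy} concerns the record used for training, and we do not know how far the condition $\ell\Delta\le c_0$ can be relaxed. Theorem \ref{thm:rate} describes growth to first order in the model error and does not say where it saturates. We have not tested the loop numerically with FourCastNet. Ensemble filters, whose gain changes with the learned model, remain open.

\appendix

\section{Proof of Theorem \ref{thm:accuracy}}\label{app:accuracy}

The idea is to follow the learned correction. We show that one assimilation run contracts it, and that regression then enlarges it by a factor close to one.

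\paragraph{Normalization.}
A least squares fit in $V^{d_x}$ commutes with linear maps of the targets. We may therefore change coordinates so that $C=I$ and $R=I$, which preserves the eigenvalues of $HK$. Put $J=H\T H$ and $\|\cdot\|=\|\cdot\|_{s_*}$. The dual norm is given by $|v|_*^2=v\T(I+s_*J)^{-1}v$, so that $|v|_*=\|M_{s_*}v\|$. Since $s_*\ge1/2$,
\begin{equation}\label{eq:norms}
\begin{gathered}
\|v\|\le\|v\|_1\le\sqrt2\|v\|,\qquad |Hv|\le\sqrt2\|v\|,\\
|(I+J)v|_*\le2\|v\|,\qquad |v|_*\le\sqrt2\|M_1v\|_1 .
\end{gathered}
\end{equation}
At the cost of factors $\sqrt2$ in $c$ and $c_0$, we use $\|\cdot\|$ in the definitions of $E_n$ and $\ell$. For sequences indexed by $1\le t\le T$, norms denote root mean squares and $\langle\cdot,\cdot\rangle$ is the time-averaged Euclidean inner product. For a function $f$, we write $f(x)$ for the sequence $f(x_{t-1})$.

\begin{lemma}\label{lem:energy}
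Let the matrices $D_t$ all satisfy the bound (i), or all satisfy the bound (ii), of Assumption \ref{ass:half}. Let $e_0=0$ and
\begin{equation}\label{eq:error}
e_t=D_te_{t-1}+\delta_t+H\T(a_t+\xi_t-He_t),\qquad a_t^+=a_t+\alpha(\xi_t-He_t).
\end{equation}
Then
\[
\|e\|\le\kappa(|a|+|\xi|+|\delta|_*),\qquad |a^+|\le\rho|a|+\kappa(|\xi|+|\delta|_*),
\]
where $\kappa=3/(1-\lambda_*)$, $\rho=(1-\alpha(1-\lambda_*)\nu/8)^{1/2}$, and $\nu>0$ is the smallest eigenvalue of $HK$.
\end{lemma}

\begin{proof}
Write $De$ for the sequence $D_te_{t-1}$. We claim that
\begin{equation}\label{eq:D}
\langle e,De\rangle\le\lambda_*\|e\|^2,\qquad |D_tv|_*\le2\|v\|.
\end{equation}
Under (i), $|D_tv|_*\le\lambda_*\|v\|$, which gives both bounds because $e_0=0$. Under (ii), $|D_tv|\le\lambda_*\|v\|_1$. This gives the second bound, and also
\[
\langle e,De\rangle\le\tfrac{\lambda_*}{2}(|e|^2+\|e\|_1^2)=\lambda_*\|e\|_{1/2}^2\le\lambda_*\|e\|^2 .
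\]

Take the inner product of \eqref{eq:error} with $e$. Since $|e|^2+|He|^2=\|e\|^2+\frac\alpha2|He|^2$, we get
\begin{equation}\label{eq:energy}
(1-\lambda_*)\|e\|^2+\tfrac\alpha2|He|^2\le\langle\delta,e\rangle+\langle a+\xi,He\rangle .
\end{equation}
Hence $\|e\|\le\sqrt2(|a|+|\xi|+|\delta|_*)/(1-\lambda_*)$, which proves the first assertion.

By linearity, it suffices to prove the second in two cases. If $a=0$, then $|a^+|\le|\xi|+\sqrt2\|e\|\le\kappa(|\xi|+|\delta|_*)$. If $\xi=0$ and $\delta=0$, then \eqref{eq:energy} gives
\[
|a^+|^2=|a|^2-2\alpha\bigl(\langle a,He\rangle-\tfrac\alpha2|He|^2\bigr)\le|a|^2-2\alpha(1-\lambda_*)\|e\|^2 .
\]
In this case $H\T a=(I+J)e-De$, so $|H\T a|_*\le4\|e\|$ by \eqref{eq:norms} and \eqref{eq:D}. Also
\[
|H\T a|_*^2\ge\langle a,H(I+J)^{-1}H\T a\rangle=\langle a,HKa\rangle\ge\nu|a|^2.
\]
Thus $\|e\|^2\ge\nu|a|^2/16$, and $|a^+|\le\rho|a|$.
\end{proof}

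Set $\theta=(1-\rho)/8$, $B=\kappa/(2\theta)$, and $c=2(\kappa B+2\kappa+1)$. Assume $\ell\Delta\le c_0=\theta/c$. In particular,
\begin{equation}\label{eq:small}
\kappa B\ell\Delta\le\theta/2.
\end{equation}

\paragraph{(a) Uniform accuracy.}
We show by induction that $g_n=H\T f_n$, where $f_n$ has components in an $\ell$-regular space and $N(f_n)\le B\Delta$. This holds for $f_0=0$.

Assume it for $n$, and write $x=x^n$ and $a=f_n(x)$. Let $e_t=x_t-u_t$ for $t\ge1$, and set $e_0=0$. Let $D_t$ be the average of $D\F$ over the segment from $u_{t-1}$ to $x_{t-1}$. By convexity it satisfies the same bound as $D\F$. By \eqref{eq:increment}, equation \eqref{eq:error} holds with
\[
\delta_t=(\F_{\rm sur}-\F)(x_{t-1})+\mathbf 1_{t=1}D_1(x_0-u_0).
\]
By \eqref{eq:eps}, \eqref{eq:norms}, and \eqref{eq:D}, we have $|\xi|+|\delta|_*\le2\Delta$. Regularity gives $|a|\le B\Delta(1+\ell E_n)$. The lemma and \eqref{eq:small} now yield
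\[
E_n\le\|e\|+\Delta\le(\kappa B+2\kappa+1)\Delta+\tfrac12E_n .
\]
Therefore $E_n\le c\Delta$ and $\ell E_n\le\theta$. For every $f$ with components in an $\ell$-regular space, it follows that
\begin{equation}\label{eq:equiv}
(1-\theta)N(f)\le|f(x^n)|\le(1+\theta)N(f).
\end{equation}
In particular, \eqref{eq:loop} has a unique solution.

The target for $g$ in \eqref{eq:loop} is $g_n(x_{t-1})+\alpha(x_t-G_n(x_{t-1}))=H\T a_t^+$. So $g_{n+1}=H\T f_{n+1}$, where $f_{n+1}$ is the least squares fit to $a^+$, and $|f_{n+1}(x)|\le|a^+|$. Since $\rho=1-8\theta$ and $2\kappa=4\theta B$, the lemma gives
\begin{equation}\label{eq:aplus}
|a^+|\le\bigl(\rho(1+\theta)+4\theta\bigr)B\Delta\le(1-\theta)B\Delta .
\end{equation}
By \eqref{eq:equiv}, $N(f_{n+1})\le B\Delta$. This completes the induction.

\paragraph{(b) Convergence.}
Let $x,a,a^+$ belong to generation $n$, and let $x',a',a'^+$ belong to generation $n+1$. Put $\tilde e=x'-x$, $\tilde a=a'-a$, and $d_n=N(f_{n+1}-f_n)$. Subtract the two instances of \eqref{eq:increment}. The pair $(\tilde e,\tilde a)$ satisfies \eqref{eq:error} with $\xi=0$, $\delta=0$, and $D_t$ an average of $D\F_{\rm sur}$. Moreover, $\tilde a^+=a'^+-a^+$. By the lemma and \eqref{eq:small},
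\[
|\tilde a^+|\le\rho|\tilde a|,\qquad \|\tilde e\|\le\kappa|\tilde a|,\qquad \ell B\Delta\|\tilde e\|\le\tfrac\theta2|\tilde a| .
\]
Since $\tilde a=(f_{n+1}-f_n)(x')+f_n(x')-f_n(x)$, we obtain $|\tilde a|\le(1+\theta)d_n+\frac\theta2|\tilde a|$. Hence
\begin{equation}\label{eq:atilde}
|\tilde a|\le\frac{1+\theta}{1-\theta}\,d_n .
\end{equation}

Let $\psi=f_{n+2}-f_{n+1}$. The normal equations of the two fits give $\langle a^+-f_{n+1}(x),\psi(x)\rangle=0$ and $\langle a'^+-f_{n+2}(x'),\psi(x')\rangle=0$. Consequently,
\begin{align*}
|\psi(x')|^2={}&\langle\tilde a^+,\psi(x')\rangle+\langle f_{n+1}(x)-f_{n+1}(x'),\psi(x')\rangle\\
&+\langle a^+-f_{n+1}(x),\psi(x')-\psi(x)\rangle .
\end{align*}
The second term is at most $\ell B\Delta\|\tilde e\|\,|\psi(x')|$. The third is at most $|a^+|\,\ell d_{n+1}\|\tilde e\|$, which obeys the same bound by \eqref{eq:equiv} and \eqref{eq:aplus}. Thus
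\[
(1-\theta)d_{n+1}\le|\psi(x')|\le(\rho+\theta)|\tilde a|.
\]
Together with \eqref{eq:atilde}, this gives
\[
d_{n+1}\le\frac{(1-7\theta)(1+\theta)}{(1-\theta)^2}\,d_n\le\frac{1-6\theta}{1-2\theta}\,d_n\le(1-4\theta)d_n .
\]
So $f_n$ converges at rate $q=1-4\theta$, and so does $x^n$ because $\|\tilde e\|\le\kappa|\tilde a|$. Finally, $a^+-f_{n+1}(x^n)\to\alpha(y-Hx^\infty)$. The limit of the normal equations is the stated identity. \qed

\section{Proof of Corollary \ref{cor:threshold}}\label{app:threshold}

\paragraph{(a) Sufficiency.}
In the normalization of Appendix \ref{app:accuracy},
\[
\|M_sD\|_s=\sup_{v,w\ne0}\frac{v\T Dw}{\|v\|_s\|w\|_s}.
\]
Let $h$ be the largest eigenvalue of $J$. Then $\|v\|_1^2\le\beta\|v\|_{s_*}^2$ with $\beta=(1+h)/(1+s_*h)<1/s_*$. So condition (i) holds with $\lambda_*=\beta\lambda<1$.

\paragraph{(b) Sharpness.}
Take $d_x=d_y=1$, $H=R=1$, $C=h>0$, $\F(x)=\lambda(1+h)x$, and $u_0=x_0=0$. Then \eqref{eq:lambda} holds with equality. Let $V_n$ be the constants and $\F_{\rm sur}=\F+b_0$ with $b_0\ne0$, so that $G_n=\F+b_n$. With $y_t=0$, the analyses are
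\[
x_t^n=\frac{b_n}{1+h}\cdot\frac{1-\lambda^t}{1-\lambda},
\]
and the increments are $-hx_t^n$. Hence
\[
b_{n+1}=\Bigl(1-\frac{\alpha h}{1+h}\cdot\frac1T\sum_{t=1}^T\frac{1-\lambda^t}{1-\lambda}\Bigr)b_n .
\]
As $h,T\to\infty$, the factor tends to $1-\alpha/(1-\lambda)$. This is less than $-1$ when $\lambda>1-\alpha/2$, so any large $h$ and $T$ will do. \qed

\paragraph{Dependence on the norm.}
Let $C=I$, $R=1$, $H=(1,0)$, and $\F(x)=\bigl(\begin{smallmatrix}8&8\\-4&-4\end{smallmatrix}\bigr)x$. The matrix $(I-KH)D\F$ is nilpotent, so its norm can be made arbitrarily small by the choice of norm on $\R^2$. With the same zero data and $G_n=\F+(b_n,0)\T$, we have $Hx_t^n=5b_n/2$ for $t\ge2$. For $\alpha=1$ and constant features, $b_{n+1}/b_n$ therefore tends to $-3/2$ as $T\to\infty$.

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

The rate $\varrho$ does not depend on the norms used in \eqref{eq:amp}. We normalize $C=I$ and $R=I$, put $J=H\T H$, and use Euclidean norms.

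\paragraph{Step 1: The three limits.}
For functions $w:X\to\R^{d_x}$, define
\[
(\mathcal Dw)(u)=D\F(u)w(\F^{-1}u),\qquad \mathcal T=\sum_{k\ge0}(M_1\mathcal D)^kM_1.
\]
By the contraction assumption, the series converges in operator norm on continuous functions and on $L^2(\mu)$. The function $e=\mathcal Tw$ is the unique solution of $(I+J)e=\mathcal De+w$.

Fix $p$. For large $T$, the Gram matrix of the features along the truth is invertible. By induction on $n$, the analyses and the coefficients of $g_n$ are then $C^1$ in $\epsilon$ near $0$, with $x^n=u$ and $g_n=0$ at $\epsilon=0$. Denote derivatives at $\epsilon=0$ by dots. By \eqref{eq:increment},
\[
(I+J)\dot x_t^n=D\F(u_{t-1})\dot x^n_{t-1}+(\delta+\dot g_n)(u_{t-1}),\qquad\dot x_0^n=0 .
\]
The difference $g_{n+1}-g_n$ is the least squares fit to $-\alpha J(x_t^n-u_t)$. These targets vanish at $\epsilon=0$. So $\dot g_{n+1}-\dot g_n$ is the fit to $-\alpha J\dot x_t^n$ at the inputs $u_{t-1}$.

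Next let $T\to\infty$. Suppose the coefficients of $\dot g_n$ converge, with limit function $g_{n,p}$, as they do for $n=0$. Then $\dot x_t^n-\mathcal T(\delta+\dot g_n)(u_{t-1})$ decays exponentially in $t$, uniformly in $T$. Averages of continuous functions along the generic orbit converge to their integrals. Hence $\lim_{\epsilon}E_n/\epsilon$ converges to $\|\mathcal T(\delta+g_{n,p})\|_{L^2}$, and $\dot g_{n+1}$ converges to
\[
g_{n+1,p}=g_{n,p}-\alpha\Pi_pJ\mathcal T(\delta+g_{n,p}).
\]
Here $\Pi_p$ is the componentwise $L^2(\mu)$ projection onto the first $p$ features.

Finally, $\Pi_p\to I$ strongly. The triple limit in \eqref{eq:amp} is therefore $\|e^n\|_{L^2}$, where
\begin{equation}\label{eq:en}
(I+J)e^n=\mathcal De^n+\delta-\alpha J\sum_{j<n}e^j .
\end{equation}

\paragraph{Step 2: The generating function.}
Define continuous matrix functions on $X$ by $W_{n,-1}=0$ and
\[
(I+J)W_{n,k}(u)=D\F(u)W_{n,k-1}(\F^{-1}u)+\mathbf 1_{k=0}I-\alpha J\sum_{j<n}W_{j,k}(u).
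\]
Contraction and induction on $n$ give $\sum_k\sup_X\|W_{n,k}\|<\infty$. By uniqueness in \eqref{eq:en},
\begin{equation}\label{eq:kernel}
e^n(u)=\sum_{k\ge0}W_{n,k}(u)\,\delta(\F^{-k}u).
\end{equation}
The formal power series $\widehat W_k=(1-z)\sum_nz^nW_{n,k}$ satisfy
\[
(I+s(z)J)\widehat W_k(u)=D\F(u)\widehat W_{k-1}(\F^{-1}u)+\mathbf 1_{k=0}I,
\]
with $s(z)$ as in \eqref{eq:sz}. Solving this recursion gives
\begin{equation}\label{eq:gen}
(1-z)\sum_{n\ge0}z^nW_{n,k}(u)=\Phi_k^{s(z)}(u)\,M_{s(z)} .
\end{equation}
The right side is holomorphic for $|z|<1$, so the series converges there and \eqref{eq:gen} holds pointwise. Note that $1/z=1+\alpha/(s(z)-1)$, and that $\chi(1)\le\bar\chi(1)<0$.

\paragraph{Step 3: The lower bound.}
We test \eqref{eq:kernel} with random plane waves. For a unit vector $v$, let $\delta(x)=v\cos(\omega\cdot x+\vartheta)$, where $\omega\sim\mathcal N(0,\sigma^2I)$ and $\vartheta$ is an independent uniform phase. Since $\|e^n\|_{L^2}\le\mathcal A_n$ for each realization, averaging gives
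\[
\mathcal A_n^2\ge\frac12\int\sum_{k,k'}(W_{n,k}v)\cdot(W_{n,k'}v)\,
e^{-\sigma^2|\F^{-k}u-\F^{-k'}u|^2/2}\,d\mu(u).
\]
A non-atomic ergodic measure gives no mass to periodic points. So, by dominated convergence, the terms with $k\ne k'$ vanish as $\sigma\to\infty$. Summing over an orthonormal basis of vectors $v$, we obtain
\[
\sum_k\int\|W_{n,k}\|^2\,d\mu\le2d_x\mathcal A_n^2 .
\]

Let $|z|<1/\varrho$ and $s=s(z)$, so that $\sum_n|z|^n\mathcal A_n<\infty$. By \eqref{eq:gen}, Minkowski's inequality, and the invertibility of $M_s$, the sum $\sum_k\int\|\Phi_k^s\|^2d\mu$ is finite. By Jensen's inequality, $\int\log\|\Phi_k^s\|\,d\mu<0$ for some $k$. These integrals are subadditive in $k$, so $\chi(s)<0$. Thus $\chi(s(z))\ge0$ forces $\varrho\ge1/|z|$, which is the lower bound.

\paragraph{Step 4: The upper bound.}
Let $1/r$ exceed the right-hand supremum in the theorem. Then $r<1$, and $\bar\chi(s(z))<0$ on the circle $|z|=r$. Each point of the circle has a neighborhood on which $\sup_X\|\Phi_{k_0}^{s(z)}\|\le1/2$ for some $k_0$. By submultiplicativity and compactness, there are $c'>0$ and $\beta<1$ with $\sup_X\|\Phi_k^{s(z)}M_{s(z)}\|\le c'\beta^k$ on the whole circle. Cauchy's estimate in \eqref{eq:gen} gives
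\[
\sup_X\|W_{n,k}\|\le\frac{c'\beta^k}{(1-r)r^{n}}.
\]
By \eqref{eq:kernel}, $\mathcal A_n=O(r^{-n})$, and so $\varrho\le1/r$. \qed

\section{Proof of Corollary \ref{cor:entropy}}\label{app:entropy}

Keep the normalization of Appendix \ref{app:rate}, and let $j$ be the number of positive exponents. We may assume $j\ge1$ and $\varrho<\infty$, since otherwise the claim is immediate. As $M_0=I$, the multiplicative ergodic theorem gives
\[
\Lambda=\lim_{k\to\infty}\frac1k\int\log\|\wedge^j\Phi_k^0\|\,d\mu,
\]
where $\wedge^j$ denotes the exterior power.

Let $h_1,\dots,h_{d_y}$ be the positive eigenvalues of $J$, and put $\pi(z)=\prod_i(1+h_i-z)$. For $\alpha=1$, the eigenvalues of $M_{s(z)}$ are $(1-z)/(1+h_i-z)$ and $1$, in a basis independent of $z$. Hence $\pi(z)\wedge^jM_{s(z)}$ is a matrix polynomial of degree $d_y$ with leading coefficient $\pm I$. It follows that
\[
Z(z)=\pi(z)^k\wedge^j\Phi_k^{s(z)}(u)
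\]
is a polynomial of degree at most $kd_y$, whose coefficient of $z^{kd_y}$ is $\pm\wedge^j\Phi_k^0(u)$.

Fix $0<r<1/\varrho$. The function $\log\|w^{kd_y}Z(1/w)\|$ extends subharmonically to $w=0$, so its value there is at most its mean over $|w|=1/r$. The zeros of $\pi$ lie outside the unit disk. The mean of $\log|\pi|$ over $|z|=r$ is therefore $\log\pi(0)=-\log\det(I-HK)$. Using $\|\wedge^j\Phi\|\le\|\Phi\|^j$, we get
\[
\log\|\wedge^j\Phi_k^0(u)\|\le-kd_y\log r-k\log\det(I-HK)+j\operatorname*{mean}_{|z|=r}\log\|\Phi_k^{s(z)}(u)\| .
\]
Integrate against $\mu$ and divide by $k$. The functions $k^{-1}\int\log\|\Phi_k^{s(z)}\|\,d\mu$ are uniformly bounded above on the circle. They converge to $\chi(s(z))$, which is negative by Step 3 of Appendix \ref{app:rate}. The reverse Fatou lemma yields
\[
\Lambda\le-d_y\log r-\log\det(I-HK).
\]
Let $r\uparrow1/\varrho$. \qed

\section{Proof of Theorem \ref{thm:collapse}}\label{app:collapse}

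\paragraph{(a) Vanishing training error.}
We use induction on $t$. Suppose $x_{t-1}^n$ converges as $n\to\infty$, which is true for $x^n_0=x_0$. The Lipschitz bound and the training hypothesis give
\[
G_{n+1}(x_{t-1}^{n+1})=G_{n+1}(x_{t-1}^{n})+o(1)=x_t^n+o(1).
\]
Hence $x_t^{n+1}=M_1Sx_t^n+Ky_t+o(1)$. This is a stable linear recursion in $n$ with a vanishing perturbation, so $x_t^n\to\mathcal Iy_t$.

\paragraph{(b) Fixed features.}
The targets are $M_1SG_n(x_{t-1}^n)+Ky_t$, and $M_1SG_n\in V^{d_x}$. By uniqueness and linearity of the fit,
\[
G_{n+1}=M_1SG_n+Kp_n,
\]
where $p_n$ is the fit to $y_t$. Let $\bar G_m$ and $\bar p_m$ be the averages over $0\le n<m$. Telescoping gives
\[
\bar G_m=\mathcal I\bar p_m+\frac1m(I-M_1S)^{-1}(G_0-G_m).
\]
We may assume the $\limsup$ in the statement is finite. Then each sequence $G_m(u_{t-1})$ is bounded, so $\dist(\bar G_m(u_{t-1}),\range\mathcal I)\to0$. By convexity,
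\[
\limsup_n\sum_t|G_n(u_{t-1})-u_t|^2\ge\limsup_m\sum_t|\bar G_m(u_{t-1})-u_t|^2\ge\sum_t\dist(u_t,\range\mathcal I)^2 .
\]
This proves the theorem. The formula for $\range\mathcal I$ follows from $I-M_1S=I-S+KHS$. \qed

\paragraph{The spectral radius condition.}
On a periodic grid, let $C\succ0$ and $S$ act on each atmospheric field by convolution. Suppose that the kernel of $S$ is a $4\times4$ block of positive weights summing to one, and that $H$ samples every field at one or more grid points.

The Fourier modes are orthogonal for the norm $\|\cdot\|_0$ defined by $C^{-1}$. The symbol of $S$ has modulus less than one at every nonzero frequency. So $\|Sv\|_0<\|v\|_0$ unless each field of $v$ is constant, in which case $Sv=v$. The matrix $M_1$ is self-adjoint for this norm with eigenvalues in $(0,1]$, and it preserves length only on $\ker H$. No nonzero state with constant fields lies in $\ker H$. Hence $\|M_1Sv\|_0<\|v\|_0$ for all $v\ne0$, and so $\|M_1S\|_0<1$. The same argument applies to $(1-\tau)I+\tau S$ for $0<\tau\le1$.

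\end{document}
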